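# Entrywise ℓp Low-Rank Approximation: Column Subsets and Weighted Volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

A data matrix can be summarized by a few of its own columns, and measuring the error in an entrywise $\ell_p$ norm allows one to control the influence of outliers. We study how much is lost when the best approximation of rank $k$ is replaced by the span of $k+t$ columns, $0\le t\le k$. We show that the loss is at most a factor of order $k^{\max\{1/p,\,1-1/p\}}/\sqrt{t+1}$. This order is optimal for all $t$ if $p\ge2$, and for all $t\ge\sqrt k$ if $p<2$. In the remaining range, we construct a matrix that forces a factor of order $k^{1/p-1/4}$. For exactly $k$ columns and the $\ell_1$ norm, this raises the known lower bound from about $k^{1/2}$ to $k^{3/4}$. Finally, for $p\le 2$, we show how to compute the columns from a given low-rank approximation.

## 1 Introduction: low rank, column subsets, and oversampling

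Low-rank approximation is a basic tool of unsupervised learning. Its factors are usually dense combinations of the data and can be hard to interpret. *Column subset selection* avoids this by requiring the approximation to lie in the span of a few actual columns, that is, of selected examples or features.

The price of that requirement depends on how the error is measured. In the Frobenius norm, $k$ columns come within a factor $\sqrt{k+1}$ of the best matrix of rank $k$ (Deshpande et al., 2006). A little *oversampling* helps considerably: with $t$ extra columns the factor drops to $\sqrt{(k+t+1)/(t+1)}$ (Guruswami & Sinop, 2012).

Less is known for the other entrywise $\ell_p$ norms, although $p<2$ is the natural choice for data with outliers and a large $p$ is natural when every entry has to be accurate. Dan et al. (2019) singled out the tight approximation ratio of subset selection as a main open question. They answered it for exactly $k$ columns and $p\ge2$. Later work gave smaller ratios when the number of columns is a large multiple of $k$. This leaves open how the ratio falls between these regimes and, for $p=1$, whether it falls by a polynomial factor at all.

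In this paper, we determine the trade-off up to absolute constants, with the exception of the range $p<2$, $t<\sqrt k$. It turns out that $t$ extra columns divide the known bound for $k$ columns by about $\sqrt t$ in *every* norm. In the exceptional range we improve the lower bound, but we do not close the gap.

### 1.1 Our contributions

Let $\alpha_p(k,r)$ be the worst-case ratio for rank $k$ and $r$ columns, and let $\gamma=\max\{1/p,1-1/p\}$.

- We prove that $\alpha_p(k,k+t)\le\sqrt3\,(k+t+1)^\gamma/\sqrt{t+1}$ for all $p\in[1,\infty]$. There are no logarithmic factors and no dependence on the size of the matrix.

- We give matching lower bounds for $p\ge2$, $0\le t\le k$, and for $p<2$, $\sqrt k\le t\le k$.

- We show that $\alpha_p(k,k)\ge c\,k^{1/p-1/4}$, a polynomial improvement on the earlier lower bounds for every $p<8/5$. In particular, $k$ columns are polynomially worse than $2k$ columns in the $\ell_1$ norm.

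- For $p\le2$, we give a deterministic algorithm that turns any approximation of rank $k$ into a column subset, at the loss stated above.

### 1.2 Related work

Chierichetti et al. (2017) proved that $\alpha_p(k,k)\le k+1$. Dan et al. (2019) improved this to $(k+1)^\gamma$ and gave the lower bound $(k+1)^{1-1/p}$ for infinitely many $k$. Song et al. (2017) proved a lower bound of $k^{1/2-o(1)}$ for $p=1$ and polynomially many columns. Mahankali & Woodruff (2021) obtained the ratio $\tilde O(k^{1/p-1/2})$ with $\tilde O(k)$ columns for $p<2$, along with a nearly matching lower bound. Woodruff & Yasuda (2023) obtained the corresponding upper bound, of order $k^{1/2-1/p}$, for $p>2$. These two upper bounds do not apply to $k+o(k)$ columns.

Our upper bound builds on two earlier ideas. Sampling subsets by powers of determinants and interpolating between $p=1,2,\infty$ is due to Dan et al. (2019). Sampling more than $k$ columns by volume is due to Guruswami & Sinop (2012). The new ingredient is a family of volumes, defined through row weights, that makes the two ideas compatible. Up to constants, the endpoints $p\in\{1,\infty\}$ can also be derived from rectangular submatrices of maximal volume (Mikhalev & Oseledets, 2018).

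The hard instance for $p<2$, a Gaussian matrix stacked on an identity, is of the kind used by Song et al. (2017) and Mahankali & Woodruff (2021). We gain over their analysis by using the small singular values of *all* nearly square submatrices. The instance for $p\ge2$ starts from the familiar approximation of the identity by an incoherent Gram matrix, with the vectors of DeVore (2007).

### 1.3 Organization

Section 2 defines the problem and Section 3 introduces the weighted volumes. Section 4 contains the main result: Theorem 1 is the upper bound, Theorems 2 and 3 are the lower bounds, and Section 4.5 describes what remains open. Section 5 deals with computing the columns and Section 6 concludes. The proofs can be found in the Appendix.

## 2 Preliminaries

We rely on five published results, which are stated in Appendix A as Facts 1–5.

### 2.1 The setting and notation

Let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$, and let $A_S$ consist of the columns indexed by $S\subseteq[n]$. The norm $\|\cdot\|_p$ is entrywise for both vectors and matrices, and $p'$ is the exponent conjugate to $p$. Throughout, $k\ge1$ and $t\ge0$ are integers and
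$$r=k+t,\qquad \gamma=\max\{1/p,\,1-1/p\}.$$
The letters $c$ and $C$ denote positive absolute constants, which do not depend on $p$.

We write $\Lambda^s$ for the $s$-th exterior power of $\mathbb C^m$. An element $g\in\Lambda^s$ has one coordinate $g_R$ for each $R\subseteq[m]$ of size $s$, and $\Lambda^0=\mathbb C$. The contraction with a linear functional $\varphi$ is
$$\iota_\varphi(x_1\wedge\dots\wedge x_s)=\sum_{i=1}^s(-1)^{i-1}\varphi(x_i)\,x_1\wedge\dots\wedge\widehat{x_i}\wedge\dots\wedge x_s .$$
Identifying $\varphi$ with a vector, $\iota_\varphi$ is the transpose of $g\mapsto\varphi\wedge g$ under the pairing $\sum_Rg_Rh_R$.

### 2.2 The column selection problem

The error of a subset and the optimal error are
$$\operatorname{err}_p(A,S)=\min_Y\|A-A_SY\|_p,\qquad \operatorname{opt}_p(A,k)=\min_{\operatorname{rank}B\le k}\|A-B\|_p .$$
The first minimum separates over columns. It equals the $\ell_p$ norm of the numbers $\operatorname{dist}_j(S)$, $j\notin S$, where $\operatorname{dist}_j(S)$ is the $\ell_p$ distance from $a_j$ to the span of $A_S$.

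We define $\alpha_p(k,r)$ as the smallest $\alpha$ such that all real matrices, of all sizes, satisfy
$$\min_{|S|\le r}\operatorname{err}_p(A,S)\le\alpha\,\operatorname{opt}_p(A,k).$$

### 2.3 The null space formulation

If the low-rank part of $A$ is very large, it has to be reproduced exactly, and only its null space matters. For a subspace $\mathcal N\subseteq\mathbb R^n$, a matrix $E$ with $n$ columns, and $j\notin S$, let
$$d_j(S)=\inf\{\|Ez\|_p:\ z\in\mathcal N,\ z_j=1,\ \operatorname{supp}z\subseteq S\cup\{j\}\},\tag{2.1}$$
with $\inf\emptyset=\infty$. Both of our lower bounds use the following observation.

**Lemma 1.** *If $\mathcal N$ has codimension $k$ and $n>r$, then there is a set $S$ of size $r$ with*
$$\|(d_j(S))_{j\notin S}\|_p\le\alpha_p(k,r)\,\|E\|_p .$$

## 3 Weighted volumes

In Euclidean space, the distance from a vector to a span is a ratio of two volumes. This section develops a substitute for that identity in $\ell_p$.

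### 3.1 The volume element of a subset

Write $A=UV+E$, where $V\in\mathbb R^{k\times n}$ has rank $k$. Let $v_j$ and $e_j$ be the columns of $V$ and $E$, and put $b_j=v_j+e_j\in\mathbb R^k\oplus\mathbb R^m$. Let $u$ be the exterior product of the standard basis of $\mathbb R^k$.

For $|S|\ge k$, let $b_S$ be the exterior product of the $b_j$, $j\in S$, in increasing order. The component of $b_S$ that has degree $k$ in $\mathbb R^k$ can be written uniquely as
$$\omega_S\wedge u,\qquad\omega_S\in\Lambda^{|S|-k}.$$
For $|S|=k$, we simply have $\omega_S=\det V_S$. For larger sets, $\omega_S$ also records the errors $e_j$.

Given a family $f=(f_S)_{|S|=r}$ in $\Lambda^t$, define a family in $\Lambda^{t+1}$, indexed by the sets $T=\{j_1<\dots<j_{r+1}\}$, as follows:
$$W(E,f)_T=\sum_{i=1}^{r+1}(-1)^{i-1}e_{j_i}\wedge f_{T\setminus\{j_i\}} .$$
The map $W$ is bilinear in $(E,f)$.

**Lemma 2.** *Let $\operatorname{rank}A>r$ and $f=(\omega_S)_{|S|=r}$. Then:*

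1. *$f\ne0$.*
2. *$W(E,f)_T=(t+1)\,\omega_T$ for every $T$ of size $r+1$.*
3. *For $|S|=r$ and $j\notin S$, there is a $\varphi$ with $\|\varphi\|_{p'}\le1$ and $\iota_\varphi\omega_{S\cup\{j\}}=\pm\operatorname{dist}_j(S)\,\omega_S$.*

### 3.2 Norms given by row weights

It remains to decide how to measure $\omega_S$. For weights $w\in\mathbb R_+^m$ and $g\in\Lambda^s$, let
$$\|g\|_{(w)}^2=\sum_{|R|=s}|g_R|^2\prod_{l\in R}w_l .$$
If $g=x_1\wedge\dots\wedge x_s$, this is the squared volume of the parallelepiped spanned by the $x_i$ when row $l$ carries the weight $w_l$.

**Definition 1.** On $\Lambda^s$, let $|g|_2$ be the Euclidean norm, let
$$|g|_\infty=\max\Big\{\|g\|_{(w)}:\ w\ge0,\ \sum_lw_l=s\Big\},$$
and let $|\cdot|_1$ be the norm dual to $|\cdot|_\infty$. For other $p$, the norm $|\cdot|_p$ is obtained by complex interpolation with parameter $\theta=|1-2/p|$, from $|\cdot|_2$ towards $|\cdot|_1$ if $p<2$ and towards $|\cdot|_\infty$ if $p>2$. For a family $f$, we write $|f|_p$ for the $\ell_p$ norm of the numbers $|f_S|_p$.

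Note that $|\cdot|_p$ is in general *not* the $\ell_p$ norm of the coordinates. The weights are what produces $\sqrt{t+1}$, rather than $t+1$, in the next lemma.

**Lemma 3.** *There are numbers $\kappa_p,\beta_p$ such that, for all $\varphi$, $h\in\Lambda^{t+1}$, $E$ and $f$,*
$$|\iota_\varphi h|_p\le\kappa_p\|\varphi\|_{p'}|h|_p,\qquad|W(E,f)|_p\le\beta_p\|E\|_p|f|_p,$$
*and*
$$\kappa_p\beta_p=3^{\gamma-1/2}\sqrt{t+1}\,(r+1)^{\gamma-1/p}.$$

## 4 Relation between oversampling and the approximation ratio

Section 4.1 gives the upper bound, and Sections 4.2 and 4.3 give two hard instances. Section 4.4 combines them, while Section 4.5 discusses the case of exactly $k$ columns.

### 4.1 Extra columns help in every norm

**Theorem 1.** *For all $p\in[1,\infty]$, $k\ge1$ and $t\ge0$,*
$$\alpha_p(k,k+t)\le3^{\gamma-1/2}\,\frac{(k+t+1)^\gamma}{\sqrt{t+1}} .$$

For finite $p$, the proof amounts to drawing $S$ with probability proportional to $|\omega_S|_p^p$. At $p=2$, the theorem gives exactly the bound of Guruswami & Sinop (2012). At $t=0$, it gives the bound of Dan et al. (2019) up to a factor of at most $\sqrt3$.

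### 4.2 Is the bound tight for p ≥ 2?

When $p$ is large, the harmful errors are those that are small in each column but point in the same direction. We arrange columns in about $4t$ groups so that a linear dependency of the low-rank part must use either all columns of a group or none. The errors within a group then add up.

**Theorem 2.** *For all $p\in[1,\infty]$ and $0\le t\le k$,*
$$\alpha_p(k,k+t)\ge\frac{k^{1-1/p}}{80\sqrt{t+1}} .$$

### 4.3 A matrix with no well-conditioned subset

When $p$ is small, the harmful errors have disjoint supports, so we take $E=I$. The cost of a column is then the norm of the coefficients that express it through the selected ones.

Let $V$ be a Gaussian $k\times4k$ matrix. A fixed $k\times(k+t)$ submatrix has about $t$ singular values of order $t/\sqrt k$, except with probability roughly $\exp(-ct^2)$. There are at most $16^k$ submatrices. Hence, once $t$ exceeds a constant multiple of $\sqrt k$, *no* choice of columns avoids these small singular values, and the coefficients must be large.

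**Lemma 4.** *For $0\le t\le k$, there is a subspace $\mathcal N\subseteq\mathbb R^{4k}$ of codimension $k$ such that every $S$ of size $k+t$ satisfies*
$$\sum_{j\notin S}\inf\{\|z\|_1:\ z\in\mathcal N,\ z_j=1,\ \operatorname{supp}z\subseteq S\cup\{j\}\}\ \ge\ \frac{c\,k^2}{\sqrt{t+\sqrt k}} .\tag{4.1}$$

**Theorem 3.** *For all $p\in[1,2]$ and $0\le t\le k$,*
$$\alpha_p(k,k+t)\ge\frac{c\,k^{1/p}}{\sqrt{t+\sqrt k}} .$$

### 4.4 The optimal ratio

**Corollary 1 (The Trade-off).** *Let $0\le t\le k$. If $p\ge2$, or if $p<2$ and $t\ge\sqrt k$, then*
$$c\,\frac{k^{\max\{1/p,\,1-1/p\}}}{\sqrt{t+1}}\ \le\ \alpha_p(k,k+t)\ \le\ C\,\frac{k^{\max\{1/p,\,1-1/p\}}}{\sqrt{t+1}} .$$

*Proof.* Combine Theorem 1 with Theorem 2 for $p\ge2$, and with Theorem 3 for $p<2$. ∎

For example, with $\lceil(1+\varepsilon)k\rceil$ columns and $k^{-1/2}\le\varepsilon\le1$, the optimal ratio is of order $k^{|1/p-1/2|}/\sqrt\varepsilon$ in every $\ell_p$ norm.

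### 4.5 What about exactly k columns?

For $1\le p<2$, Theorems 2 and 3 and the upper bound of Dan et al. (2019) give
$$c\,\max\{k^{1/p-1/4},\,k^{1-1/p}\}\le\alpha_p(k,k)\le(k+1)^{1/p}.$$
The earlier lower bounds had exponents $1/p-1/2$ and $1-1/p$. Neither is the true exponent when $p<8/5$. In particular, $\alpha_1(k,k)\ge c\,k^{3/4}$, whereas $\alpha_1(k,2k)$ is of order $\sqrt k$.

We do not determine the ratio for $p<2$ and $t<\sqrt k$. There, our bounds differ by a factor of order at most $k^{1/4}$. The union bound behind Lemma 4 no longer rules out exceptionally well-conditioned subsets, and we do not know whether a selector can always exploit such subsets.

## 5 How to choose the columns

Theorem 1 is an existence result. Suppose now that an approximation $B$ of rank $k$ is given, and that we want to replace it by a column subset. For $p\le2$, the residual $A-B$ can be converted into weights. Column weights reduce the number of candidates to $8k$, and row weights then turn the problem into one for the Frobenius norm.

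**Theorem 4.** *Let $p\in[1,2]$. Given $A$, a matrix $B$ of rank at most $k$, and $t\ge0$, a deterministic algorithm finds a set $S$ of size at most $k+t$ with*
$$\operatorname{err}_p(A,S)\le38\,k^{1/p-1/2}\sqrt{\frac{k+t+1}{t+1}}\;\|A-B\|_p .$$
*It uses polynomially many arithmetic operations, where taking a power counts as one operation.*

By Theorem 3, this factor is optimal up to a constant for $\sqrt k\le t\le k$.

## 6 Conclusion

We have determined, up to absolute constants, the approximation ratio of $\ell_p$ column subset selection with $k+t\le2k$ columns, for all $t$ when $p\ge2$ and for $t\ge\sqrt k$ when $p<2$. The upper bound comes from measuring volumes under the least favorable row weights. The lower bound for small $p$ comes from the poor conditioning of all nearly square submatrices of a Gaussian matrix. The exact order of $\alpha_1(k,k)$ now lies between $k^{3/4}$ and $k$, and finding it remains open.

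## Appendix A. Results from the literature

**Fact 1** (complex interpolation; Bergh & Löfström, 1976, Theorems 4.4.1 and 5.1.2). Consider finite-dimensional complex normed spaces and $0<\theta<1$. If a bilinear map $X_i\times Y_i\to Z_i$ has norm at most $M_i$ for $i=0,1$, then its norm as a map $[X_0,X_1]_\theta\times[Y_0,Y_1]_\theta\to[Z_0,Z_1]_\theta$ is at most $M_0^{1-\theta}M_1^\theta$. Over a finite index set, $[\ell_{p_0}(X_0),\ell_{p_1}(X_1)]_\theta=\ell_p([X_0,X_1]_\theta)$ with equal norms, where $1/p=(1-\theta)/p_0+\theta/p_1$.

**Fact 2** (Kashin, 1977; Garnaev & Gluskin, 1984). There is a $c_0>0$ such that, for every $k$, a standard Gaussian $k\times4k$ matrix $V$ has the following property with probability at least $3/4$: all $z\in\ker V$ satisfy $\|z\|_1\ge c_0\sqrt k\,\|z\|_2$.

**Fact 3** (Szarek, 1991, Theorem 1.2). There are $c_1,C_1>0$ such that, for $1\le d\le q/2$, the $d$-th smallest singular value of a standard Gaussian $q\times q$ matrix is at most $C_1d/\sqrt q$ with probability at least $1-C_1\exp(-c_1d^2)$.

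**Fact 4** (dual set sparsification; Boutsidis et al., 2014). Let $y_1,\dots,y_n\in\mathbb R^k$ satisfy $\sum_jy_jy_j^\top=I$, let $\pi$ be a probability vector on $[n]$, and let $q>k$. One can compute, deterministically and in polynomial time, numbers $\sigma_j\ge0$, at most $q$ of them nonzero, with
$$\sum_j\sigma_jy_jy_j^\top\succeq\big(1-\sqrt{k/q}\big)^2I,\qquad\sum_j\sigma_j\pi_j\le1 .$$

**Fact 5** (Guruswami & Sinop, 2012). Given a matrix $A$ and $r\ge k$, one can compute, deterministically and in polynomial time, a set $S$ of size at most $r$ with
$$\operatorname{err}_2(A,S)^2\le\frac{r+1}{r-k+1}\operatorname{opt}_2(A,k)^2 .$$

## Appendix B. Technical proofs

### B.1 Proof of Lemma 1

Choose $V\in\mathbb R^{k\times n}$ with kernel $\mathcal N$. For an integer $M\ge1$, let $A^M$ be $MV$ stacked on $E$. Then $\operatorname{opt}_p(A^M,k)\le\|E\|_p$. Put $\alpha=\alpha_p(k,r)$, which is finite by Theorem 1.

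There are finitely many sets of size $r$, so one of them, $S$, satisfies $\operatorname{err}_p(A^M,S)\le\alpha\|E\|_p$ for infinitely many $M$. For these $M$ and for $j\notin S$, let $z^{j,M}$ minimize $\|A^Mz\|_p$ over the affine space
$$Z_j=\{z:\ z_j=1,\ \operatorname{supp}z\subseteq S\cup\{j\}\}.$$
Then $Vz^{j,M}\to0$, and the $\ell_p$ norm of the numbers $\|Ez^{j,M}\|_p$, $j\notin S$, is at most $\alpha\|E\|_p$.

Pass to a subsequence along which every $Ez^{j,M}$ converges. The image of $Z_j$ under $z\mapsto(Vz,Ez)$ is an affine subspace, hence closed. The limit of $(Vz^{j,M},Ez^{j,M})$ is therefore $(0,Ez^j)$ for some $z^j\in Z_j\cap\mathcal N$. Since $d_j(S)\le\|Ez^j\|_p$, the claim follows. ∎

### B.2 Proof of Lemma 2

**Part 1.** The linear map $v+e\mapsto Uv+e$ sends $b_j$ to $a_j$, so the $b_j$ span a space of dimension greater than $r$. Choose $k$ indices whose $v_j$ are independent, and extend them to a set $S$ of size $r$ whose $b_j$ are independent.

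From each of the other $t$ vectors, subtract a combination of the first $k$ so that its component in $\mathbb R^k$ vanishes. This leaves $b_S$ unchanged and produces independent vectors $x_1,\dots,x_t\in\mathbb R^m$. Thus $\omega_S$ is a nonzero determinant times $\pm x_1\wedge\dots\wedge x_t$, which is nonzero.

**Part 2.** Replace $E$ by $xE$ for a scalar $x$. The component of $b_T$ of degree $k$ in $\mathbb R^k$ becomes $x^{t+1}\omega_T\wedge u$. By the product rule, the derivative of $b_T$ at $x=1$ is
$$\sum_{i=1}^{r+1}(-1)^{i-1}e_{j_i}\wedge b_{T\setminus\{j_i\}} .$$
Comparing the components of degree $k$ gives $(t+1)\,\omega_T=W(E,f)_T$.

**Part 3.** By duality, there is a $\varphi$ with $\|\varphi\|_{p'}\le1$ that vanishes on the columns of $A_S$ and has $\varphi(a_j)=\operatorname{dist}_j(S)$. Define $\psi(v+e)=\varphi(Uv)+\varphi(e)$, so that $\psi(b_i)=\varphi(a_i)$ for all $i$. Then
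$$\iota_\psi b_{S\cup\{j\}}=\pm\operatorname{dist}_j(S)\,b_S .$$
Contraction with $v+e\mapsto\varphi(Uv)$ lowers the degree in $\mathbb R^k$, so it contributes nothing in degree $k$. The degree $k$ component of the left side is therefore $(\iota_\varphi\omega_{S\cup\{j\}})\wedge u$, and that of the right side is $\pm\operatorname{dist}_j(S)\,\omega_S\wedge u$. ∎

### B.3 Proof of Lemma 3

Let $\delta_1,\dots,\delta_m$ be the standard basis of $\mathbb C^m$, let $g\in\Lambda^t$ and $h\in\Lambda^{t+1}$, and put $L=\sqrt{3(t+1)}$. We first verify the following values.

| $p$ | $\kappa_p$ | $\beta_p$ |
|---|---|---|
| $1$ | $L$ | $1$ |
| $2$ | $1$ | $\sqrt{t+1}$ |
| $\infty$ | $1$ | $(r+1)L$ |

**The case $p=2$.** Expanding in an orthonormal basis whose first vector is parallel to $x$ shows that
$$|x\wedge g|_2\le\|x\|_2|g|_2 .\tag{B.1}$$
By transposition, we may take $\kappa_2=1$.

Next, write $W(E,f)_T=\sum_l\delta_l\wedge g_{l,T}$, where
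$$g_{l,T}=\sum_i(-1)^{i-1}E_{lj_i}f_{T\setminus\{j_i\}} .$$
The coordinate of $W(E,f)_T$ at a set $Q$ of size $t+1$ is $\sum_{l\in Q}\pm(g_{l,T})_{Q\setminus\{l\}}$. The Cauchy–Schwarz inequality gives
$$|W(E,f)_T|_2^2\le(t+1)\sum_l|g_{l,T}|_2^2 .$$
For fixed $l$ and $R$, the array $T\mapsto(g_{l,T})_R$ is the exterior product, over $\mathbb C^n$, of row $l$ of $E$ with the array $S\mapsto(f_S)_R$. Applying (B.1) there and summing over $l$ and $R$, we obtain $\sum_{l,T}|g_{l,T}|_2^2\le\|E\|_2^2|f|_2^2$. This gives $\beta_2$.

**The case $p=\infty$.** Let $w\ge0$ have sum $t+1$. After scaling coordinate $l$ by $\sqrt{w_l}$, (B.1) yields
$$\|x\wedge g\|_{(w)}\le\|x\|_{(w)}\|g\|_{(w)}\le\sqrt{t+1}\,\|x\|_\infty\|g\|_{(w)} .$$
For $t\ge1$, rescaling $w$ to have sum $t$ gives $\|g\|_{(w)}^2\le(1+1/t)^t|g|_\infty^2\le3|g|_\infty^2$. For $t=0$, we have $\|g\|_{(w)}=|g|_\infty$. Hence
$$|x\wedge g|_\infty\le L\|x\|_\infty|g|_\infty .\tag{B.2}$$
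Each $W(E,f)_T$ is a sum of $r+1$ such products, which gives $\beta_\infty$.

Now let $w\ge0$ have sum $t$. Adding one unit of weight to row $l$, we get
$$\|\iota_{\delta_l}h\|_{(w)}^2=\sum_{R\not\ni l}|h_{R\cup\{l\}}|^2\prod_{i\in R}w_i\le\|h\|_{(w+\delta_l)}^2\le|h|_\infty^2 .$$
By the triangle inequality,
$$|\iota_\varphi h|_\infty\le\|\varphi\|_1|h|_\infty ,\tag{B.3}$$
which gives $\kappa_\infty$.

**The case $p=1$.** The transposes of (B.2) and (B.3) are
$$|\iota_\varphi h|_1\le L\|\varphi\|_\infty|h|_1,\qquad|x\wedge g|_1\le\|x\|_1|g|_1 .$$
The first inequality gives $\kappa_1$. The second gives $\beta_1$, since
$$|W(E,f)|_1\le\sum_S\sum_{j\notin S}\|e_j\|_1|f_S|_1\le\|E\|_1|f|_1 .$$

**Other values of $p$.** All the estimates above hold for complex arguments. Apply Fact 1 to the two bilinear maps with $\theta=|1-2/p|=2\gamma-1$. For $p<2$, we obtain
$$\kappa_p\beta_p=(t+1)^{(1-\theta)/2}L^\theta=3^{\theta/2}\sqrt{t+1},$$
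and here $\gamma-1/p=0$. For $p>2$, there is the additional factor $(r+1)^\theta$, and here $\gamma-1/p=\theta$. ∎

### B.4 Proof of Theorem 1

If $\operatorname{rank}A\le r$, some set of at most $r$ columns has zero error. Otherwise $n>r\ge k$, and an optimal approximation can be written as $UV$ with $V$ of rank $k$. Let $E=A-UV$, $f=(\omega_S)_{|S|=r}$ and $F=(\omega_T)_{|T|=r+1}$.

Part 3 of Lemma 2 and Lemma 3 give, for $j\notin S$,
$$\operatorname{dist}_j(S)\,|\omega_S|_p\le\kappa_p|\omega_{S\cup\{j\}}|_p .$$
Take the $\ell_p$ norm over all pairs $(S,j)$. Each $T$ arises from $r+1$ pairs, so
$$\min_{|S|=r}\operatorname{err}_p(A,S)\cdot|f|_p\le\kappa_p(r+1)^{1/p}|F|_p .$$
Part 2 of Lemma 2 and Lemma 3 give $|F|_p\le\beta_p\|E\|_p|f|_p/(t+1)$. By Part 1 we may divide by $|f|_p$, and therefore
$$\min_{|S|=r}\operatorname{err}_p(A,S)\le\frac{\kappa_p\beta_p(r+1)^{1/p}}{t+1}\|E\|_p=3^{\gamma-1/2}\frac{(r+1)^\gamma}{\sqrt{t+1}}\operatorname{opt}_p(A,k).\qquad∎$$

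### B.5 Proof of Theorem 2

Let $\rho=\max\{t,1\}\le k$ and $N=4\rho$.

**Incoherent vectors.** There are $N$ unit vectors in $\mathbb R^\rho$ whose pairwise inner products are at most $\mu=10/\sqrt\rho$ in absolute value. For $\rho<4$, any unit vectors will do. Otherwise, Bertrand's postulate gives a prime $q$ with $\sqrt\rho/2<q\le\sqrt\rho$. Following DeVore (2007), assign to each polynomial of degree at most $5$ over $\mathbb F_q$ the indicator of its graph in $\mathbb F_q^2$, divided by $\sqrt q$. Distinct polynomials agree at no more than five points, so the inner products are at most $5/q\le\mu$. There are $q^6\ge16q^2>N$ polynomials.

Let $\Gamma$ be the Gram matrix of $N$ such vectors. Its kernel has dimension $\nu\ge3\rho$, and the entries of $I-\Gamma$ are at most $\mu$ in absolute value.

**The instance.** Let $s=1+\lfloor(k-\rho)/N\rfloor$ and $n=k+\nu$. Then
$$Ns\le k+3\rho\le n,\qquad k\le Ns+\rho\le8\rho s .$$
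Form $N$ disjoint groups of $s$ coordinates in $[n]$. For $y\in\ker\Gamma$, let $z(y)\in\mathbb R^n$ equal $y_i$ on group $i$ and zero outside the groups. These vectors form a subspace $\mathcal N$ of dimension $\nu$, hence of codimension $k$.

Let every column of $E$ in group $i$ be the $i$-th column of $(I-\Gamma)/s$, and let the other columns be zero. Then
$$\|E\|_p\le(N^2s)^{1/p}\mu/s,\qquad Ez(y)=(I-\Gamma)y=y .$$

**The bound.** If a coordinate of $z(y)$ equals one, so does a coordinate of $y$. Hence $d_j(S)\ge1$ for all $S$ and $j\notin S$. A set of size $k+t$ misses $\nu-t\ge2\rho$ indices. By Lemma 1,
$$\alpha_p(k,k+t)\ge\frac{(2\rho)^{1/p}\,s}{(N^2s)^{1/p}\mu}=\frac{\sqrt\rho}{10}\,(8\rho)^{-1/p}s^{1-1/p}\ge\frac{k^{1-1/p}}{80\sqrt\rho},$$
where the last step uses $s\ge k/(8\rho)$. Finally, $\rho\le t+1$. ∎

### B.6 Proof of Lemma 4

Let $V$ be a standard Gaussian $k\times4k$ matrix and $\mathcal N=\ker V$, which has codimension $k$ almost surely. Put $s=\max\{t,\lceil K\sqrt k\rceil\}$, where $K\ge1$ is an absolute constant fixed below. Since $s\le(K+1)(t+\sqrt k)$, it suffices to bound the sum in (4.1) from below by $c\,k^2/\sqrt s$.

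Suppose first that $s>k/3$. On the event of Fact 2, every $z\in\mathcal N$ with $z_j=1$ has $\|z\|_1\ge c_0\sqrt k$. The sum has at least $2k$ terms, so it is at least $2c_0k^{3/2}\ge2c_0k^2/\sqrt{3s}$.

From now on, let $s\le k/3$. Enlarging $S$ can only decrease the sum, so we may consider sets of size $q=k+s$. Fix such a set.

**Small singular values.** Append $s$ independent Gaussian columns to the $q\times k$ matrix $V_S^\top$ to obtain a square matrix $H$. As $2s\le q/2$, Fact 3 applies with $d=2s$. Except with probability $C_1\exp(-4c_1s^2)$, there is a subspace of $\mathbb R^q$ of dimension $2s$ on which $\|Hx\|_2\le(2C_1s/\sqrt k)\|x\|_2$. Its intersection with $\mathbb R^k\times\{0\}$ has dimension at least $s$. Thus $s$ of the $k$ singular values of $V_S$ are at most $2C_1s/\sqrt k$.

Let $P_S$ be the orthogonal projection onto the left singular vectors of $V_S$ that belong to its $s$ smallest singular values. With the same probability,
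$$\|P_SV_Sx\|_2\le\frac{2C_1s}{\sqrt k}\|x\|_2\quad\text{for all }x.\tag{B.4}$$

**The remaining columns.** The projection $P_S$ depends only on $V_S$. Given $V_S$, the variables $\|P_Sv_j\|_2^2$, $j\notin S$, are independent and $\chi^2$ distributed with $s$ degrees of freedom. By the Chernoff bound, each is below $s/4$ with probability at most $(\tfrac14\exp(\tfrac34))^{s/2}\le\exp(-s/4)$. The probability that $k$ or more of them are below $s/4$ is then at most $16^k\exp(-ks/4)$. At least $2k$ indices lie outside $S$, so, except with that probability,
$$\|P_Sv_j\|_2\ge\sqrt s/2\quad\text{for at least $k$ indices }j\notin S.\tag{B.5}$$

**All subsets at once.** There are at most $16^k$ sets $S$, and $s\ge K\sqrt k$. The probability that (B.4) or (B.5) fails for one of them is at most
$$16^k\big(C_1\exp(-4c_1K^2k)+16^k\exp(-Kk/4)\big).$$
Choose $K$ so that this is below $1/4$ for every $k\ge1$. Then there is a $V$ of rank $k$ that satisfies the conclusion of Fact 2, as well as (B.4) and (B.5) for all $S$.

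Take $j$ as in (B.5), and let $z\in\mathcal N$ have $z_j=1$ and support in $S\cup\{j\}$. Then $v_j=-V_Sz_S$, so
$$\frac{\sqrt s}2\le\|P_SV_Sz_S\|_2\le\frac{2C_1s}{\sqrt k}\|z\|_2 .$$
It follows that $\|z\|_1\ge c_0\sqrt k\,\|z\|_2\ge c_0k/(4C_1\sqrt s)$. Summing over $k$ such indices proves the claim. ∎

### B.7 Proof of Theorem 3

Apply Lemma 1 with $n=4k$, $E=I$ and the subspace of Lemma 4. Vectors with at most $n$ coordinates satisfy $\|x\|_p\ge n^{1/p-1}\|x\|_1$. We use this once for $z$ in (2.1) and once for the vector $(d_j(S))_{j\notin S}$. Since $\|E\|_p=n^{1/p}$, we obtain
$$\alpha_p(k,k+t)\ge n^{-1/p}\,n^{2/p-2}\,\frac{c\,k^2}{\sqrt{t+\sqrt k}}\ge\frac c{16}\cdot\frac{k^{1/p}}{\sqrt{t+\sqrt k}} .\qquad∎$$

### B.8 Proof of Theorem 4

We may assume $n>r$. Write $B=UV$ with $V$ of rank $k$, and let $E=A-B$. If $E=0$, select $k$ indices whose $v_j$ are independent. Assume $E\ne0$.

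**Column weights.** Define $\varepsilon_j>0$ and a probability vector $\pi$ by
$$\varepsilon_j^p=\|e_j\|_p^p+\frac{\|E\|_p^p}n,\qquad\pi_j=\frac{\varepsilon_j^p}{2\|E\|_p^p} .$$
Let $\hat A$, $\hat V$, $\hat E$ be obtained by dividing column $j$ of $A$, $V$, $E$ by $\varepsilon_j$. Then $\|\hat e_j\|_p\le1$, and $\Sigma=\sum_j\pi_j\hat v_j\hat v_j^\top$ is positive definite.

Apply Fact 4 with $y_j=\sqrt{\pi_j}\,\Sigma^{-1/2}\hat v_j$ and $q=4k$. Form a list $J$ that contains each index $j$ exactly $\lceil4k\sigma_j\pi_j\rceil$ times. Its length is at most $8k$, and
$$G:=\hat V_J\hat V_J^\top\succeq4k\sum_j\sigma_j\pi_j\hat v_j\hat v_j^\top\succeq k\Sigma .$$
Put $\lambda_j=\hat V_J^\top G^{-1}\hat v_j$, so that $\hat V_J\lambda_j=\hat v_j$. We have
$$\sum_j\pi_j\lambda_j\lambda_j^\top=\hat V_J^\top G^{-1}\Sigma G^{-1}\hat V_J\preceq\tfrac1k\hat V_J^\top G^{-1}\hat V_J\preceq\tfrac1kI .\tag{B.6}$$

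**Row weights.** Let $w_l=1/m+\sum_{j\in J}|\hat E_{lj}|^p$, counting repetitions, so that $\sum_lw_l\le9k$. Let $D=\operatorname{diag}(w_l^{1/2-1/p})$. By Hölder's inequality,
$$\|x\|_p\le(9k)^{1/p-1/2}\|Dx\|_2\quad\text{for all }x\in\mathbb R^m.\tag{B.7}$$
Row $l$ of $\hat E_J$ has Euclidean norm at most $w_l^{1/p}$, because $p\le2$. Hence $\|D\hat E_J\|_2^2\le\sum_lw_l\le9k$.

**Selection.** Put $\eta=\sqrt{(r+1)/(t+1)}\ge1$. The matrix $D\hat A_J-D\hat E_J$ has rank at most $k$. Fact 5, applied to $D\hat A_J$, gives a set $S$ of at most $r$ indices and a matrix $Y$ with
$$\|D(\hat A_J-\hat A_SY)\|_2\le3\eta\sqrt k .$$
Let $R=\hat A_J-\hat A_SY-\hat E_J$. Then $\|DR\|_2\le6\eta\sqrt k$. Moreover, $(\hat A_J-\hat E_J)\lambda_j=U\hat v_j$, and so
$$\hat a_j-\hat A_SY\lambda_j=\hat e_j+R\lambda_j .$$
By (B.7), Jensen's inequality and (B.6),
$$\Big(\sum_j\pi_j\|R\lambda_j\|_p^p\Big)^{1/p}\le(9k)^{1/p-1/2}\Big(\sum_j\pi_j\|DR\lambda_j\|_2^2\Big)^{1/2}\le18\,\eta\,k^{1/p-1/2}.$$
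Undoing the normalization and applying the triangle inequality, we conclude that
$$\operatorname{err}_p(A,S)\le2^{1/p}\|E\|_p\big(1+18\,\eta\,k^{1/p-1/2}\big)\le38\,\eta\,k^{1/p-1/2}\|E\|_p .\qquad∎$$
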